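# The Speed of Sequential Bayesian Learning under a Profit-Maximizing Coordinator: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei and Anastasopoulos proposed to counter information cascades with a self-interested coordinator, who collects the agents' private signals and sells recommendations. They left open what society learns when this coordinator maximizes his profit. We study the question for arbitrary finite sets of states, actions and tastes, and arbitrary conditionally i.i.d. signals that identify the state. As in their model, the coordinator commits to a contract, agents sign before seeing their private information, recommendations are binding, and fees may be negative. Tastes are either verified by the coordinator or elicited with confidential surcharges.

Let $H=1/(1-\delta)$, where $\delta$ is the coordinator's discount factor. We prove that the time until an agent's expected loss, payments included, falls below a small fixed level is either $O(H\log^2H)$ for every optimal mechanism or $\Omega(H^2)$ for every optimal mechanism. The slow case occurs exactly when, at some public belief, advice that leaks nothing to observers can be sold at a profit. Both exponents are sharp. With generic tastes and signals that produce no ties, learning is complete for every $\delta$. In contrast, with binary symmetric signals and at least half of the agents having sufficiently small stakes, a patient coordinator blocks learning forever. He then leaves every agent from the third on worse off than in the classical model without him.

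## I. Introduction

In sequential social learning, agents choose in turn, each seeing a private signal and the choices of her predecessors. Their pooled signals would identify the state of the world, but their actions need not. Agents may ignore their signals and form an *information cascade* [2], [3]. If tastes differ, they may keep using their signals while the observed actions become uninformative, which is called *confounded learning* [4].

Wei and Anastasopoulos [1] suggested a market remedy. A coordinator signs up each agent, hears her signal, recommends an action and charges for the improvement. They reduced his problem to a dynamic program and constructed a suboptimal mechanism that benefits both him and the agents. They also raised the concern that a badly designed mechanism might make matters worse. An unregulated coordinator, however, will use an optimal mechanism. Does society then learn, and how long does it take?

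The coordinator himself learns the state exponentially fast. His difficulty is that his clients act in public. Good advice to one agent leaks to all later agents and lowers what they will pay. When tastes differ he has a defense: he can distort some clients' actions so that action frequencies do not depend on the state. We show that the profitability of this defense, which is a one-period question, separates two different speeds of learning.

### A. Specific Contributions

All results concern the model of Section II and hold for every optimal mechanism.

- **A dichotomy (Theorem 1).** If advice that leaks nothing is never profitable, the learning time is $O(H\log^2H)$. Otherwise it is $\Omega(H^2)$ at every sufficiently small loss level.
- **Tests and examples (Propositions 1 and 2).** Ordered or additively separable tastes give the fast case. In the classical binary model, any positive share of contrarians mixed with ordinary agents gives the slow case. The fast case includes examples that take time $\Omega(H)$.
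- **Eventual learning (Theorem 2).** With generic tastes and signals that produce no ties, profit maximization eliminates both wrong cascades and confounded learning. With generic tastes, two states and a log-likelihood ratio of bounded density, the slow case takes time $\Theta(H^2)$.
- **Permanent harm (Theorem 3).** Take the binary model of [1] and give at least half of the agents sufficiently small stakes. As $\delta\to1$, every agent's net payoff tends to that of an agent who sees no predecessor, uniformly over all dates.

### B. Related Literature

Planners who steer learning for the agents' benefit are studied in [5], [6]. In [7] a monopolist prices the good itself, and in [8] a monopolist sells access to the action history. Admati and Pfleiderer [9] showed that leakage through asset prices leads a seller of information to add noise.

Apart from [1], the closest work is by Kuwahara and Sugano [10]. Their seller knows the state. Buyers share one decision problem, know their own stakes and have no signals, and actions cannot be contracted on. Selling full information at a posted price is optimal there, and the remaining value of information decays geometrically. Neither model contains the other. Binding recommendations, which we take from [1], allow the concealment studied here. The imitation argument in Proposition 2(1) is the one behind their Lemma 1.

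Several tools come from repeated games with incomplete information. Concavification of a non-revealing payoff is due to Aumann and Maschler [11], and the revenue estimate in Theorem 1 adapts their theorem. The entropy bound on total leakage is standard; see [12]. Profits of square-root order from gradual revelation appear in [13], [14]. Those results on values do not by themselves bound the learning time, because dates of order $H^2$ have exponentially small weight in the objective.

Theorem 2 resembles the impermanence of reputations [15], and patient players also suppress information in [16]. The proof of the fast bound borrows the idea of doubling a coin's bias from repeated samples [17].

Section II gives the model, and Section III compares the coordinator with one who knows the state. Section IV states the dichotomy. Section V asks whether slow learning ever finishes. Section VI gives a numerical illustration, and Section VII concludes. Proofs are in the Appendix.

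## II. Model

### A. Learning without a Coordinator

The state $W$ lies in a finite set $\mathcal W$ and has a full-support prior $\pi_1$. Agent $t=1,2,\ldots$ has a taste $\Theta_t$ and a signal $Y_t$. Tastes are i.i.d. with a full-support law $\rho$ on a finite set, and are independent of the state and the signals. Given $W=w$, signals are i.i.d. on a standard Borel space. Their laws are distinct for distinct $w$, and $q_w$ denotes the density with respect to the average $\nu$ of these laws.

Agent $t$ sees the public history $h_t=(A_1,\ldots,A_{t-1})$ and takes an action $A_t$ in a finite set $\mathcal A$. We describe her utility $u$ by the loss
$$\ell(\theta,a,w)=\max_b u(\theta,b,w)-u(\theta,a,w),$$
scaled to lie in $[0,1]$. The public belief is $\pi_t=\mathbb P(W=\cdot\mid h_t)$. An *outsider*, meaning an agent who acts without advice, has expected loss $o(\pi_t)$, where
$$o(\pi)=\sum_\theta\rho(\theta)\int\min_a\sum_w\pi(w)q_w(y)\ell(\theta,a,w)\,\nu(dy).$$

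We write $1_a$ for a point mass and $\|\cdot\|$ for half the $\ell_1$ norm. The function $o$ is a minimum of linear functions with coefficients in $[0,1]$. It is therefore concave and 1-Lipschitz on $\Delta(\mathcal W)$.

### B. Learning with a Coordinator

The timing follows [1]. The coordinator does not observe $W$ and commits to a mechanism. Agent $t$ decides whether to join after seeing $h_t$ and before seeing $(\Theta_t,Y_t)$. If she joins, she pays an entrance fee that depends on $h_t$ and may be negative. She then reports confidentially and receives a confidential, binding recommendation. The recommendation may depend on all reports so far and on private randomization.

Every result below holds under each of two contract forms.

- **(V) Verifiable tastes.** The coordinator observes his client's taste. She reports only her signal and pays only the entrance fee.
- **(P) Private tastes.** She reports both taste and signal. The recommendation may carry a confidential surcharge in $[0,1]$.

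The model of [1] is the case of (V) with one taste, a uniform binary state and binary symmetric signals.

A mechanism is *feasible* if, at every history of positive probability, joining is optimal and truthful reporting is almost surely optimal. Ties are resolved in the coordinator's favor. It is *optimal* if it maximizes expected revenue, discounted by $\delta\in(0,1)$, among feasible mechanisms.

The entrance fee does not affect reporting, so an optimal mechanism leaves each agent indifferent about joining. Her expected *net loss*, which includes payments, and her expected *gross loss* are then
$$N_t=\mathbb E\,o(\pi_t),\qquad G_t=\mathbb E\,\ell(\Theta_t,A_t,W).$$
The revenue from date $t$ onward is $R_t=\sum_{s\ge0}\delta^s(N_{t+s}-G_{t+s})$. Since $o$ is concave, $N_t$ is nonincreasing.

**Definition 1.** The *learning time* at level $\varepsilon\in(0,1)$ is $T_\varepsilon=\inf\{t:N_t\le\varepsilon\}$.

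Throughout, $H=1/(1-\delta)$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $(\pi_1,\rho,\ell,q)$, and never on $\delta$, $t$, $\varepsilon$ or the choice of optimal mechanism.

### C. The Profit from Concealment

For $z\in\Delta(\mathcal A)$, let
$$L_w(z)=\min\{\mathbb E\,\ell(\Theta,A,w):\ \Theta\sim\rho,\ A\sim z\},$$
where the minimum is over couplings. This is the least loss in state $w$ compatible with action frequencies $z$. By linear programming duality, $L_w$ is a maximum of finitely many affine functions. It is 1-Lipschitz and its minimum is zero.

An action leaks nothing when its law is the same in all states. The least loss from such advice, and the profit from selling it, are
$$\lambda(\pi)=\min_z\sum_w\pi(w)L_w(z),\qquad \phi(\pi)=o(\pi)-\lambda(\pi).$$

**Definition 2.** *Concealment is profitable* if $\phi(\pi)>0$ for some $\pi\in\Delta(\mathcal W)$.

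Let $\Phi$ be the least concave majorant of $\phi$. Since $\phi$ vanishes at point masses and $o$ is concave,
$$\min_w\pi(w)\cdot\max\phi\ \le\ \Phi(\pi)\ \le\ o(\pi).\tag{1}$$
For the left inequality, write $\pi$ as a mixture of point masses and a maximizer of $\phi$, the latter with weight $\min_w\pi(w)$.

## III. Reduction to an Informed Coordinator

Consider a coordinator who knows $W$ and faces no reporting constraints. A *policy* specifies, for each history $h_t$ and state $w$, the law $x_{t,w}$ of $A_t$. For $x=(x_w)_w$ put
$$f(\pi,x)=o(\pi)-\sum_w\pi(w)L_w(x_w).$$
We write $f(\pi,z)$ when every $x_w$ equals $z$. The informed value is
$$V(\pi)=\max\ \sum_{t\ge1}\delta^{t-1}\sum_{h_t}f\big(\pi P(h_t),x_t\big).\tag{2}$$
Here $P(h_t)$ is the vector of probabilities of $h_t$ in the different states, and vectors are multiplied coordinatewise. The maximum is attained by compactness.

For a probability vector $\pi$, the objective equals $\mathbb E\sum_t\delta^{t-1}f(\pi_t,x_t)$. Formula (2) also defines $V$, homogeneously, for all nonnegative vectors. Concatenating policies gives
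$$V(\pi)\ge f(\pi,x)+\delta\sum_aV(\pi\,x(a))\quad\text{for every }x.\tag{3}$$

**Lemma 1.**

1. Let $A_1,A_2,\ldots$ be any random actions. Let $\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$ be finite $\sigma$-fields such that $A_t$ is $\mathcal G_{t+1}$-measurable. Define $\pi_t^{\mathcal G}$ and $x_t^{\mathcal G}$ by conditioning on $\mathcal G_t$ in place of $h_t$. Then
$$\mathbb E\sum_t\delta^{t-1}f(\pi_t^{\mathcal G},x_t^{\mathcal G})\le\mathbb EV(\pi_1^{\mathcal G}).$$
2. On $\Delta(\mathcal W)$, the function $V-o$ is nonnegative and concave. Moreover $H\Phi\le V\le H$, and $V$ is $2H$-Lipschitz.

*Proof:* See Appendix A.

Return to the actual coordinator. For a given mechanism, let $x_{t,w}$ be the law of $A_t$ given $h_t$ and $W=w$, and let $\bar x_t$ be its law given $h_t$ alone. Put
$$F_t=f(\pi_t,x_t),\qquad v_t=\mathbb EV(\pi_t),\qquad \sigma_t=V(\pi_t)-F_t-\delta\,\mathbb E[V(\pi_{t+1})\mid h_t].$$
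By (3), the slack $\sigma_t$ is nonnegative. By Lemma 1, $V(\pi_t)$ is a nonnegative supermartingale and $N_t\le v_t$.

**Lemma 2.** An optimal mechanism exists. There is a sequence $e_t=CHe^{-ct}$ such that every optimal mechanism satisfies
$$v_t-e_t\le R_t\le\sum_{s\ge0}\delta^s\,\mathbb EF_{t+s}\le v_t,\qquad R_1\ge v_1-C\log(2H),\tag{4}$$
and
$$\mathbb E\sigma_t\le e_t,\qquad F_t\ge V(\pi_t)/H-\sigma_t,\qquad G_t\le N_t+e_t.\tag{5}$$

*Proof:* See Appendix B.

These bounds hold at every date, however small its discount weight.

To measure leakage, put
$$D_t=\mathbb E\big[\|x_{t,W}-\bar x_t\|\mid h_t\big],\qquad d_t=\mathbb ED_t,\qquad i_t=\mathbb E\|x_{t,W}-\bar x_t\|^2.$$
Pinsker's inequality and the chain rule for mutual information give
$$d_t^2\le i_t\le\tfrac12I(W;A_t\mid h_t),\qquad\sum_ti_t\le\tfrac12\log|\mathcal W|.\tag{6}$$
The taste $\Theta_t$ is independent of $(W,h_t)$, so $G_t\ge\mathbb EL_W(x_{t,W})$. The Lipschitz property of $L_w$ therefore gives
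$$F_t\le f(\pi_t,\bar x_t)+D_t\le\phi(\pi_t)+D_t,\qquad G_t\ge\mathbb E\lambda(\pi_t)-d_t.\tag{7}$$

## IV. The Two Speeds of Learning

### A. The Dichotomy

**Theorem 1.** The following hold for every $\delta\in(0,1)$ and every optimal mechanism.

1. If concealment is not profitable, then for every $\varepsilon\in(0,1)$,
$$T_\varepsilon\le C\varepsilon^{-1}H\log^2(2H/\varepsilon).$$
2. If concealment is profitable, then $\Phi(\pi_1)>0$ and, for all $t$,
$$N_t\ge\mathbb E\Phi(\pi_t)\ge\Phi(\pi_1)-C\frac{\sqrt{t+H}}{H}.$$
Hence $T_\varepsilon\ge c\,(\Phi(\pi_1)-\varepsilon)^2H^2-H$ for every $\varepsilon<\Phi(\pi_1)$.

In both cases $|R_1-H\Phi(\pi_1)|\le C\sqrt H$.

*Proof:* See Appendices C and D.

The intuition for the slow case is as follows. Letting action frequencies depend on the state by an amount $\eta$ earns order $\eta$ today. It costs order $\eta^2$ on each of the next $H$ sales. So the coordinator chooses $\eta$ of order $1/H$, and a martingale with such steps needs time $H^2$ to move.

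In the fast case all profit comes from leakage. A coordinator who leaked slowly could simulate his own mechanism at higher speed and double its departures from concealment. This would raise his revenue, contradicting optimality.

### B. Recognizing the Two Cases

**Proposition 1.**

1. Suppose that for each $z$ a single coupling attains $L_w(z)$ in all states. Then concealment is not profitable. This holds if $u=u_0(a,w)+u_1(\theta,a)$. It also holds if tastes and actions can be ordered so that $u$ has increasing differences in $(\theta,a)$ in every state.
2. Suppose that states $w,w'$ have equivalent signal laws and that each taste has a unique best action $b(\theta)$ in state $w$. Let $z$ be the law of $b(\Theta)$. If $L_{w'}(z)<\mathbb E\,\ell(\Theta,b(\Theta),w')$, then concealment is profitable.

*Proof:* See Appendix E.

In the *binary model*, $\mathcal W=\mathcal A=\{-1,+1\}$ and the signal equals $W$ with probability $\bar p=1-p$ and $-W$ otherwise, where $0<p<1/2$. We identify a belief or an action law with the probability of $+1$. An outsider who wants to match the state errs with probability
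$$\Psi(\pi)=\min\{\pi,1-\pi,p\}.$$

Suppose a share $\alpha\in(0,1)$ of agents has loss $1\{a\ne w\}$ and the others, the contrarians, have loss $1\{a=w\}$. The condition in part 2 reads $|2\alpha-1|<1$, so learning is slow for every such $\alpha$. The next result shows how different this is from a homogeneous population, and that the exponent in Theorem 1(1) is sharp.

**Proposition 2.** For every optimal mechanism:

1. If there is a single taste, then $T_\varepsilon\le C\log(2H/\varepsilon)$.
2. In the binary model with prior $p/2$, let the losses be $1\{a\ne w\}$, $1\{a\ne+1\}$ and $1\{a\ne-1\}$, with probabilities $\frac12,\frac14,\frac14$. Concealment is not profitable, and $T_\varepsilon\ge cH$ for all small enough $\varepsilon$ and large enough $H$.

*Proof:* See Appendix E.

## V. Does Slow Learning Finish?

### A. Signals without Ties

**Assumption 1 (generic tastes).** For each taste and state, distinct actions have distinct losses. Distinct sets of tastes have distinct probabilities.

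**Assumption 2 (no ties).** At every belief and for every taste, an outsider's best action is almost surely unique.

Under Assumption 1, Gaussian signals with a common variance and distinct means satisfy Assumption 2, because ties are zeros of a nonzero analytic function. So does any two-state signal whose log-likelihood ratio has a density. The latter class includes bounded signals, for which learning can fail without a coordinator [4].

**Theorem 2.** Under Assumption 1, every optimal mechanism has the following properties.

1. If Assumption 2 holds, then $N_t\to0$ and $G_t\to0$ for every $\delta\in(0,1)$.
2. Suppose there are two states, the signal's log-likelihood ratio has a bounded density in each state, and concealment is profitable. Then $T_\varepsilon\le C\varepsilon^{-8}H^2$. Thus $T_\varepsilon=\Theta(H^2)$ for each fixed $\varepsilon<\Phi(\pi_1)$.
3. For any signals, if concealment is profitable, then $\sum_tG_t\ge cH^2$ for large enough $H$.

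*Proof:* See Appendix F.

Part 3 shows that slow learning involves wrong decisions as well as high fees.

### B. Binary Signals and Unequal Stakes

Take the binary model with a uniform prior. An agent loses her stake if $a\ne w$ and loses nothing otherwise. The stake is $1$ with probability $\alpha\in(0,\frac12]$ and $\kappa\in(0,1)$ otherwise. Let $\bar\kappa=\alpha+(1-\alpha)\kappa$. An agent who sees no predecessor has expected loss $N_1=\bar\kappa p$.

Without a coordinator, stakes do not affect behavior, and this is the model of [2]. As in the baseline of [1], let indifferent agents follow their signals. The third agent then follows the majority of three signals, and each later agent can copy her. So every agent from the third on loses at most
$$\bar\kappa p^2(3-2p)<\bar\kappa p.\tag{8}$$

**Theorem 3.** In this model, concealment is profitable if and only if $\kappa<p/\bar p$. If $\kappa<\alpha p$, every optimal mechanism satisfies
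$$\inf_tN_t\ge\bar\kappa p-\frac C{\sqrt H},\qquad \liminf_{t\to\infty}G_t\ge\alpha\kappa-\frac C{\sqrt H}.$$
In that case, for $\delta$ close enough to $1$, learning never finishes and every agent $t\ge3$ is strictly worse off than without the coordinator.

*Proof:* See Appendix G.

Concealment here uses the low-stakes clients as decoys, whose wrong actions hide the advice given to the others. Assumption 1 holds when $\alpha<\frac12$, so Theorem 2(1) is false without Assumption 2.

## VI. Numerical Illustration

Take $p=0.1$, $\alpha=0.5$ and $\kappa=0.04$ in Section V-B. The entries below follow from (8), Theorems 1 and 3, and formula (16) in the Appendix.

| | No coordinator | Optimal coordinator, $\delta\to1$ |
|---|---|---|
| Net loss of each agent $t\ge3$ | at most $0.0146$ | $0.052$ |
| Long-run gross loss | at most $0.0146$ | at least $0.020$ |
| Normalized revenue $R_1/H$ | $0$ | $0.032$ |

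The agents' net loss more than triples. Long-run welfare falls even if all fees are counted as transfers.

## VII. Conclusion

Under a profit-maximizing coordinator, the learning time is at most nearly linear or at least quadratic in his horizon. A one-period test decides which. With generic tastes and no ties he eventually brings about complete learning. With binary signals he can do more harm than the cascades he was introduced to remove.

Three questions remain open. We do not know whether the logarithms in Theorem 1(1) are needed. For more than two states, Theorem 2 gives convergence but no matching rate. In the model of Theorem 3, we have not determined whether learning finishes when $\alpha p\le\kappa<p/\bar p$.

## Appendix

### A. Proof of Lemma 1

We have $\pi_t=\mathbb E[\pi_t^{\mathcal G}\mid h_t]$ and $x_{t,W}=\mathbb E[x^{\mathcal G}_{t,W}\mid W,h_t]$. Jensen's inequality gives
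$$\mathbb E\,o(\pi_t)\ge\mathbb E\,o(\pi_t^{\mathcal G}),\qquad \mathbb EL_W(x_{t,W})\le\mathbb EL_W(x^{\mathcal G}_{t,W}).\tag{9}$$
On each atom of $\mathcal G_1$, the actions form a policy for the prior $\pi_1^{\mathcal G}$. Applying (9) on each atom proves part 1.

Let $\pi$ be a finite mixture of beliefs $\pi^k$. Draw an index $K$, with the mixture weights, such that the posterior given $K$ is $\pi^K$. Then run an optimal policy for $\pi^K$. Apply (9) with $\mathcal G_t=\sigma(K,h_t)$ to every term of the payoff except the initial $o(\pi)$. This gives $(V-o)(\pi)\ge\mathbb E(V-o)(\pi^K)$. So $V-o$ is concave, and hence so is $V$.

Always choosing $x_w$ with $L_w(x_w)=0$ gives $V\ge o$. Always choosing a minimizer in $\lambda(\pi)$ gives $V\ge H\phi$, and concavity then gives $V\ge H\Phi$. Finally, for a fixed policy, each stage payoff is a minimum of linear functions of $\pi$ with coefficients in $[-1,1]$. This gives $V\le H$ and the Lipschitz bound. ∎

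### B. Proof of Lemma 2

*Existence.* Call $\mu=(\theta,y)$ a type. Describe a mechanism by the probabilities $m_t(a_{1:t}\mid\mu_{1:t})$ of recommendation sequences given reports. Under (P), also record the expected date-$t$ surcharge on each such event, a number in $[0,m_t]$. The conditions $m_0=1$, $m_t\ge0$ and $\sum_{a_t}m_t=m_{t-1}$ define a weak-* compact subset of a product of spaces $L^\infty((\rho\otimes\nu)^t)$. With binding participation constraints, revenue is continuous on this set.

At a fixed public history, a report $\mu'$ determines a finite vector $b(\mu')$. It lists the joint probabilities of the history with each state and recommendation, and the corresponding expected surcharges. This vector depends linearly and weak-* continuously on the mechanism, and each type's unnormalized expected cost is linear in it. Hence the truth-telling inequalities for almost every pair of true and reported types define a closed set, which is nonempty.

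Take a maximizer on this set. Treat the null set of reports for which $b$ lies outside its essential range as some fixed report for which it lies inside. By continuity of cost in $b$, almost every type then has no profitable lie. Under (V), do this separately for each taste.

*Upper bounds in (4).* The inequality $G_t\ge\mathbb EL_W(x_{t,W})$ says that $N_t-G_t\le\mathbb EF_t$. The continuation after $h_t$ is a policy, which gives the bound $v_t$.

*Lower bound in (4).* Let $\hat W$ be the maximum likelihood estimate from $Y_1,\ldots,Y_{t-1}$. The signal laws are distinct, so $\zeta=\mathbb P(\hat W\ne W)\le Ce^{-ct}$.

Keep the mechanism unchanged before date $t$. Let $\hat\pi_t$ be the law of $\hat W$ given $h_t$. From date $t$ on, run an optimal policy for $\hat\pi_t$, with $\hat W$ in the role of the state. Suppose it prescribes the action law $z$ at date $s$. We implement $z$ as follows.

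- Under (V), use a coupling that attains $L_{\hat W}(z)$. The signal report is ignored, so truth-telling holds.
- Under (P), condition on $(\hat W,h_s)$. A type $\mu$ has a vector of conditional expected losses $\tilde\ell(\mu,\cdot)\in[0,1]^{\mathcal A}$. Couple this vector with $A\sim z$ so as to minimize expected loss. By Kantorovich duality [18, Thm. 5.10], there are prices $s(a)$ on the support of $z$ such that $A$ almost surely minimizes $\tilde\ell(\mu,a)+s(a)$ on that support. These prices differ by at most $1$, so we may place them in $[0,1]$ and use them as surcharges. Truth-telling is then optimal even for an agent who knows $\hat W$. The expected loss is at most that of the coupling used under (V).

In both cases the gross loss is at most $\mathbb EL_{\hat W}(z)+\zeta$. At every date, the conditional laws of $W$ and $\hat W$ given the public history are at expected distance at most $\zeta$. With fees that make participation binding, the new continuation revenue is therefore at least
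$$\mathbb EV(\hat\pi_t)-2H\zeta\ge v_t-4H\zeta.$$
Earlier payments and incentives are unchanged. Optimality gives $R_t\ge v_t-e_t$.

To bound $R_1$, recommend a fixed action before date $t$ and then switch as above. This earns at least
$$-(t-1)+\delta^{t-1}(v_1-e_t)\ge v_1-2(t-1)-e_t.$$
Take $t$ of order $\log(2H)$.

*Proof of (5).* Telescoping gives $\sum_s\delta^s\,\mathbb E\sigma_{t+s}=v_t-\sum_s\delta^s\,\mathbb EF_{t+s}\le e_t$. The second inequality follows from the concavity of $V$. Finally, $N_t-G_t=R_t-\delta R_{t+1}\ge v_t-e_t-\delta v_{t+1}\ge-e_t$. ∎

### C. Proof of Theorem 1(1)

Here $\lambda\ge o$ everywhere.

**Lemma 3.** There are a finite set $\mathcal Z\subset\Delta(\mathcal A)$ and $r>0$ with the following property. Each $\bar x\in\Delta(\mathcal A)$ has an *anchor* $z\in\mathcal Z$ such that every $x\in\Delta(\mathcal A)$ with $\|x-\bar x\|\le r$ satisfies
$$x\ge\tfrac34z,\qquad L_w(2x-z)=2L_w(x)-L_w(z)\quad\text{for all }w.$$

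*Proof.* For each $z$ choose $r_z>0$ so small that two conditions hold. First, $8r_z\le z(a)$ whenever $z(a)>0$. Second, within distance $4r_z$ of $z$, every $L_w$ is the maximum of those affine pieces that are active at $z$. In that neighborhood $L_w$ is affine on each segment starting at $z$.

Cover the simplex by finitely many open balls with centers $z$ and radii $r_z$, and let $r$ be the smallest radius. Anchor $\bar x$ at the center of a ball containing it. Then $\|x-z\|\le2r_z$. This gives $x\ge\frac34z$, so $2x-z$ is a probability vector within distance $4r_z$ of $z$. ∎

Fix an optimal mechanism and let $z_t$ be the anchor of $\bar x_t$. Call date $t$ *regular* if $\|x_{t,W}-\bar x_t\|\le r$. It is irregular with probability at most $i_t/r^2$.

*Step 1: compressing a block into one action.* Fix an integer $k_0\ge1$ and put $k=2|\mathcal Z|k_0$. Consider a block $\mathcal B=\{s,\ldots,s+k-1\}$. For $t\in\mathcal B$, let $\chi_t=1$ if the anchor $z_t$ has occurred at least $k_0$ times earlier in the block, and $\chi_t=0$ otherwise. Then $\chi_t$ is a function of $h_t$, and
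$$\sum_{t\in\mathcal B}(1+\chi_t)\ge 2k-|\mathcal Z|k_0=\tfrac32k.$$
Define
$$\xi=\frac1k\sum_{t\in\mathcal B}\big[(1+\chi_t)1_{A_t}-\chi_tz_t\big].$$
Its coordinates sum to one. Draw an action $\tilde A$ from $\xi$ if $\xi\ge0$, and let $\tilde A$ be a fixed action otherwise.

*Step 2: $\xi$ is usually nonnegative.* Fix $z\in\mathcal Z$ and $a$ with $z(a)>0$. If the $j$th date $t$ in the block with anchor $z$ exists and is regular, put
$$X_j=(1+\chi_t)1\{A_t=a\}-\chi_tz(a).$$
Otherwise put $X_j=1$. These variables lie in $[-1,2]$. Given $W$ and the history preceding that date (the whole block, if there is no such date), $X_j$ has mean at least $z(a)/2$ by Lemma 3. The Azuma–Hoeffding inequality gives
$$\mathbb P(X_1+\cdots+X_n<0)\le e^{-nz(a)^2/18}.$$
If all dates are regular and $\xi(a)<0$, one of these partial sums is negative for some anchor. Its length must exceed $k_0$, since the first $k_0$ terms are nonnegative. Hence
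$$\mathbb P(\xi\not\ge0)\le Ce^{-ck_0}+C\sum_{t\in\mathcal B}i_t=:E_{\mathcal B}.$$

*Step 3: the profit from $\tilde A$.* Let $\tilde x_t=(1+\chi_t)x_{t,W}-\chi_tz_t$ at regular dates, and $\tilde x_t=x_{t,W}$ at the others. This is a probability vector. By Lemma 3,
$$L_W(\tilde x_t)\le(1+\chi_t)L_W(x_{t,W})-\chi_tL_W(z_t)+1\{t\text{ irregular}\}.$$
Given $h_t$, the mean of $L_W(x_{t,W})$ is $o(\pi_t)-F_t$. The mean of $L_W(z_t)$ is at least $\lambda(\pi_t)\ge o(\pi_t)$. Therefore
$$\mathbb EL_W(\tilde x_t)\le N_t-\mathbb E[(1+\chi_t)F_t]+i_t/r^2.$$

Let $y$ be the law of $\tilde A$ given $(W,h_s)$. The expected distance between $y$ and $\frac1k\sum_t\mathbb E[\tilde x_t\mid W,h_s]$ is at most $2\,\mathbb P(\xi\not\ge0)+\frac1k\sum_ti_t/r^2$. Since $L_w$ is convex and 1-Lipschitz, and $N_t\le N_s$,
$$N_s-\mathbb EL_W(y)\ge\frac1k\sum_{t\in\mathcal B}\mathbb E[(1+\chi_t)F_t]-CE_{\mathcal B}.$$
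Now use (5), the inequality $V(\pi_t)\ge\mathbb E[V(\pi_{s+k})\mid h_t]$, and the count in Step 1. We obtain
$$N_s-\mathbb EL_W(y)\ge\frac{3}{2H}v_{s+k}-2e_s-CE_{\mathcal B}.\tag{10}$$

*Step 4: contraction.* Compress $J=\lceil2H\rceil$ consecutive blocks, starting at date $s$, into $J$ actions. After that, use action laws with zero loss, which earn nonnegative profit. Apply Lemma 1(1), letting the $\sigma$-field before each compressed action contain the history at the start of its block and the earlier compressed actions. Given that history, the earlier compressed actions are independent of the state and of the future. Summing (10) with weights $\delta^j$ gives
$$v_s\ge\tfrac32(1-\delta^J)\,v_{s+Jk}-H\big(2e_s+Ce^{-ck_0}\big)-C\sum_{t=s}^{s+Jk-1}i_t.$$

The leading coefficient exceeds $5/4$, because $\delta^J\le e^{-2}$. Choose $k_0$ of order $\log(2H/\varepsilon)$, large enough that the middle term is at most $\varepsilon/8$ in absolute value for all $s\ge k_0$. Put $s_n=k_0+nJk$ and $u_n=v_{s_n}-\varepsilon/2$. Let $\iota_n$ be the sum of $i_t$ over $s_n\le t<s_{n+1}$. Then $u_{n+1}\le\frac45u_n+C\iota_n$, so
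$$u_n\le(4/5)^nH+C\sum_{j<n}(4/5)^{n-1-j}\iota_j.$$

The first term is at most $\varepsilon/4$ once $n\ge C\log(2H/\varepsilon)$. By (6), the second term has sum at most $C$ over all $n$. It therefore exceeds $\varepsilon/4$ for at most $C/\varepsilon$ values of $n$. Thus $N_{s_n}\le v_{s_n}\le\varepsilon$ for some $n\le C\log(2H/\varepsilon)+C/\varepsilon$, which gives the stated bound. ∎

### D. Proof of Theorem 1(2) and the Revenue Estimate

Write $\Phi_t=\mathbb E\Phi(\pi_t)$, a nonincreasing sequence. Put $e'_1=C\log(2H)$ and $e'_t=e_t$ for $t>1$. Lemma 1, (4) and (7) give
$$H\Phi_t-e'_t\le R_t\le\sum_{s\ge0}\delta^s(\Phi_{t+s}+d_{t+s}).\tag{11}$$
At $t=1$, the revenue estimate follows from (6) and the Cauchy–Schwarz inequality.

By enlarging $C$ we may assume $H\ge2$. Put $m=\lceil H\rceil$, so that $\frac18\le\delta^m\le e^{-1}$. By monotonicity, $\sum_s\delta^s(\Phi_t-\Phi_{t+s})\ge H\delta^m(\Phi_t-\Phi_{t+m})$. So (11) implies
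$$\frac H8(\Phi_t-\Phi_{t+m})\le\sum_{s\ge0}\delta^sd_{t+s}+e'_t.$$

Sum this over $t=1,1+m,\ldots,1+(n-1)m$. Each $d_j$ receives a coefficient of at most $1/(1-\delta^m)<2$, and the coefficients add up to $nH$. By Cauchy–Schwarz and (6), these terms total at most $C\sqrt{nH}$. The terms $e'_t$ total at most $C\log(2H)$. Hence
$$\Phi_1-\Phi_{1+nm}\le C\,\frac{\sqrt{nH}+\log(2H)}{H}.$$
Taking $n=\lceil t/m\rceil$ gives the bound on $\Phi_t$. The remaining claims follow from (1). ∎

### E. Proofs of Propositions 1 and 2

*Proposition 1(1).* An outsider can ignore her signal and use the common coupling. Hence $o(\pi)\le\sum_w\pi(w)L_w(z)$ for every $z$. With additive utility, the choice of coupling affects only $\mathbb Eu_1(\Theta,A)$. With increasing differences, the monotone coupling is optimal in every state.

*Proposition 1(2).* By homogeneity it suffices to consider $\pi=1_w+s1_{w'}$. We have $\lambda(\pi)\le sL_{w'}(z)$. As $s\downarrow0$, monotone convergence and equivalence of the signal laws give
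$$\frac{o(\pi)}s=\mathbb E\int\min_a\Big[\frac{q_w\ell(\Theta,a,w)}s+q_{w'}\ell(\Theta,a,w')\Big]d\nu\ \longrightarrow\ \mathbb E\,\ell(\Theta,b(\Theta),w').$$
So $\phi(\pi)>0$ for small $s$. ∎

*Proposition 2(1).* An outsider can copy her predecessor, so $N_{t+1}\le G_t$. Hence
$$R_t\le\sum_s\delta^s(N_{t+s}-N_{t+s+1})\le N_t-N_{t+1}/H.$$
By (4), also $R_t\ge N_t-e_t$. Thus $N_{t+1}\le He_t=CH^2e^{-ct}$.

*Proposition 2(2).* Here $L_+(z)=|z-\frac34|$, $L_-(z)=|z-\frac14|$ and $o=\Psi/2$. So $\lambda(\pi)=\frac12\min\{\pi,1-\pi\}\ge o(\pi)$.

Let $\eta=p/(6\sqrt H)$. Consider the policy that uses $x_-=\frac14$ and $x_+=\frac14+\eta$ until the belief leaves $[p/4,3p/4]$, and uses zero-loss actions afterwards. Before the exit, each period earns $\pi_t\eta\ge p\eta/4$ and moves the belief by at most $\eta$. By Doob's inequality, the exit occurs by date $\lceil H\rceil$ with probability at most $16H\eta^2/p^2<\frac12$. Thus $v_1\ge c\sqrt H$, and (4) gives $R_1\ge c\sqrt H$ for large $H$.

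Let $T=T_\varepsilon$ with $\varepsilon\le p/2$. Since $\min\{\pi,1-\pi\}\le o(\pi)/p$, the conditional entropy of $W$ given $h_T$ is at most $\mathrm h(\varepsilon/p)$, where $\mathrm h$ is the binary entropy function. By (4), (6) and (7),
$$R_1\le\sum_t\delta^{t-1}d_t\le C\sqrt T+\sqrt{H\,\mathrm h(\varepsilon/p)}.$$
For small $\varepsilon$ this forces $T\ge cH$. ∎

### F. Proof of Theorem 2

For nonempty $B\subseteq\mathcal A$, let $b_w(\theta)$ be the best action in $B$ for taste $\theta$ in state $w$. Let $x_w^B$ be the law of $b_w(\Theta)$. The first lemma says that profitable concealment must distort choices among the actions it uses.

**Lemma 4.** Under Assumption 1, every $z$ supported on $B$ satisfies
$$f(\pi,z)\le C\sum_w\pi(w)\big(L_w(z)-L_w(x_w^B)\big).$$

*Proof.* Put $g_w=L_w(z)-L_w(x_w^B)$. Any action of $B$ other than $b_w(\theta)$ adds at least a fixed positive amount to the loss. So $g_w\ge c\|z-x_w^B\|$.

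Let $w_0$ minimize $g_w$. If $b_w\ne b_{w_0}$, some action is chosen by different sets of tastes in the two states. Then $\|x_w^B-x_{w_0}^B\|\ge c$, and hence $g_w\ge(g_w+g_{w_0})/2\ge c$. An outsider can use the rule $b_{w_0}$, so
$$o(\pi)\le\sum_w\pi(w)\big(L_w(x_w^B)+1\{b_w\ne b_{w_0}\}\big)\le\sum_w\pi(w)\big(L_w(z)+Cg_w\big).\qquad∎$$

The second lemma says that a small leak has no first-order cost.

**Lemma 5.** Under Assumption 2, there is a function $\omega$ with $\omega(\tau)\to0$ as $\tau\downarrow0$ and the following property. Let $\tau\le\frac12$, and let $\Gamma$ be a random vector whose coordinates have mean $1$ and lie in $[1-\tau,1+\tau]$. Then, for all $\pi\in\Delta(\mathcal W)$,
$$\mathbb EV(\pi\Gamma)\ge V(\pi)-H\tau\omega(\tau).\tag{12}$$
In the setting of Theorem 2(2), $\omega(\tau)\le C\tau$.

*Proof.* For $g\in[-1,1]^{\mathcal W}$, put $\pi^\pm=\pi(1\pm\tau g)$. Let $\omega(\tau)$ be the maximum over $\pi\in\Delta(\mathcal W)$ and $g$ of
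$$\big(2o(\pi)-o(\pi^+)-o(\pi^-)\big)/\tau.\tag{13}$$
Let $\gamma\in[0,1]^{\mathcal W}$ list the losses, state by state, of the outsider's optimal rule at $\pi$. The numerator of (13) is the sum of the two nonnegative quantities $\langle\pi^\pm,\gamma\rangle-o(\pi^\pm)$.

At a given taste and signal, using this rule at $\pi^\pm$ costs at most $\tau\sum_w\pi(w)q_w(y)$ more than the best action there. So each of the two quantities is at most $\tau$ times the probability, under $\pi$, that the rule is not optimal at $\pi^\pm$. By Assumption 2 these probabilities tend to zero. The ratio (13) is continuous in $(\pi,g)$, and it is monotone in $\tau$ by concavity. Dini's theorem gives $\omega(\tau)\to0$.

With two states, the rule can fail to be optimal only if the log-likelihood ratio lies within $\log\frac{1+\tau}{1-\tau}\le3\tau$ of one of a bounded number of thresholds. A bounded density then gives $\omega(\tau)\le C\tau$.

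We have shown that $o(\pi\Gamma)\ge\langle\pi\Gamma,\gamma\rangle-\tau\omega(\tau)$, so $\mathbb E\,o(\pi\Gamma)\ge o(\pi)-\tau\omega(\tau)$. Now use an optimal policy for $\pi$ at each $\pi\Gamma$. In (2) the loss terms are linear in the prior. Apply the last inequality, by homogeneity, to each vector $\pi P(h_t)$. The masses of these vectors sum to one at each date, which gives (12). ∎

*Parts 1 and 2.* Fix a history and omit the index $t$. Let $0<\beta\le1/(2|\mathcal A|)$ and $0<\tau\le\frac12$. Put $B=\{a:\bar x(a)\ge\beta\}$, which is nonempty, and consider
$$x'_w=(1-\beta\tau)\bar x+\beta\tau\,x_w^B.$$
For $a$ drawn from $\bar x$, the vector $\Gamma=(x'_w(a)/\bar x(a))_w$ satisfies the hypothesis of Lemma 5. Also $\sum_aV(\pi x'(a))=\mathbb EV(\pi\Gamma)$. By (3), (12), (5) and (7),
$$f(\pi,x')\le V(\pi)/H+H\tau\omega(\tau)\le f(\pi,\bar x)+D+\sigma+H\tau\omega(\tau).$$
Convexity of $L_w$ then gives
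$$\sum_w\pi(w)\big(L_w(\bar x)-L_w(x_w^B)\big)\le\frac{D+\sigma}{\beta\tau}+\frac{H\omega(\tau)}\beta.\tag{14}$$

Let $z$ be $\bar x$ conditioned on $B$, so that $\|z-\bar x\|\le|\mathcal A|\beta$. By (5) and (7),
$$V(\pi)/H\le f(\pi,z)+|\mathcal A|\beta+D+\sigma.$$
Apply Lemma 4 and (14), and take expectations:
$$\frac{v_t}H\le C\Big(\beta+\frac{d_t+e_t}{\beta\tau}+\frac{H\omega(\tau)}\beta\Big).\tag{15}$$
Let $t\to\infty$, then $\tau\to0$, then $\beta\to0$. Since $d_t\to0$ by (6), we get $v_t\to0$. Hence $N_t\to0$, and $G_t\to0$ by (5). This proves part 1.

With two states, an outsider can act as if the likelier state were true, so $o(\pi)\le\min_w\pi(w)$. By (1) and Lemma 1, profitable concealment then gives $N_t\le C\,\mathbb E\Phi(\pi_t)\le Cv_t/H$. Take $\tau=\beta^2/H$ in (15):
$$N_t\le C\big(\beta+H(d_t+e_t)/\beta^3\big).$$
Choose $\beta$ to be a small multiple of $\varepsilon$. By (6), for every integer $T$ some date in $[T,2T]$ has $d_t\le C/\sqrt T$. If $T$ is a large multiple of $\varepsilon^{-8}H^2$, that date has $N_t\le\varepsilon$. The matching lower bound is Theorem 1(2).

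*Part 3.* Lemma 4 with $B=\mathcal A$ gives $o\le C\lambda$. So $G_t\ge cN_t-d_t$ by (7). For $T$ a small multiple of $H^2$ and $H$ large, Theorem 1(2) gives $N_t\ge\Phi(\pi_1)/2$ for all $t\le T$. Hence $\sum_{t\le T}G_t\ge cT-C\sqrt T$. ∎

### G. Proof of Theorem 3

*Step 1: the one-period problem.* Here $o=\bar\kappa\Psi$. Wrong actions are assigned to low-stakes agents first, so
$$L_+(z)=\kappa(1-z)+(1-\kappa)(\alpha-z)^+,\qquad L_-(z)=L_+(1-z).$$
At belief $p$, the minimum defining $\lambda$ is attained at $z=0$ or $z=\alpha$. Thus
$$\lambda(p)=\min\{\bar\kappa p,\ \kappa((1-\alpha)p+\alpha\bar p)\}.$$
The function $\lambda$ is concave, symmetric and zero at the endpoints. So $\lambda\ge\lambda(p)\Psi/p$, with equality at $0,p,\bar p,1$. It follows that
$$\Phi=\frac{\phi(p)}p\,\Psi,\qquad\phi(p)=\alpha(p-\kappa\bar p)^+.\tag{16}$$
This proves the first claim.

Assume from now on that $\kappa<\alpha p$. Then $\Phi$ is a positive multiple of $o$, and Theorem 1(2) gives
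$$N_{\lceil H\rceil}\ge N_1-C/\sqrt H.\tag{17}$$

*Step 2: avoiding the kinks of $\Psi$ is cheap.* Fix a history with belief $\pi\in(0,1)$ and action probabilities $x=(x_+,x_-)$. Put
$$\Lambda=\Psi(\pi)-\mathbb E[\Psi(\pi_{t+1})\mid h_t]\ge0.$$
Let $[k_-,k_+]$ be one of the intervals $[0,p]$, $[p,\bar p]$, $[\bar p,1]$ that contains $\pi$. The function $\Psi$ is affine there and its slope falls by one at each kink. So $\Lambda$ is at least the expected distance of $\pi_{t+1}$ from this interval.

We construct a garbling $x'$ of $x$, that is, a randomization of the action that does not use the state. Its posteriors will lie in $[k_-,k_+]$, and it will satisfy
$$f(\pi,x')\ge f(\pi,x)-\kappa\Lambda/p.\tag{18}$$

If $x_+\le x_-$, take $x'_+=x'_-=x_+$. This reveals nothing and does not increase the loss.

Otherwise, let $z$ be the point of $[x_-,x_+]$ nearest to $\frac12$. For $s\in[0,1]$ put
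$$x^s_\pm=z+s(x_\pm-z),\qquad M=\pi(x_+-z)+(1-\pi)(z-x_-)>0.$$
Each $x^s$ is a garbling of $x$. As $s$ varies, $x_+^s$ is either constant or stays in $[\frac12,1]$, and $x_-^s$ is either constant or stays in $[0,\frac12]$. Since $\alpha\le\frac12$, replacing $x$ by $x^s$ raises the loss by exactly $\kappa(1-s)M$.

Under $x^s$, the posterior after action $+1$ is at least $\pi$. It is at most $k_+$ precisely when
$$g(s):=\pi(1-k_+)x_+^s-(1-\pi)k_+x_-^s\le0.$$
This always holds if $k_+=1$. Otherwise $k_+\in\{p,\bar p\}$, and $g$ is affine with slope at least $pM$. Moreover $g(0)\le0$. The value $g(1)$ is the probability of action $+1$ times the excess of its posterior over $k_+$, so $g(1)\le\Lambda$. Therefore $g(s^*)\le0$ at
$$s^*=\max\{0,\ 1-\Lambda/(pM)\}.$$
By symmetry, under $x^{s^*}$ the posterior after action $-1$ lies in $[k_-,\pi]$. So $x'=x^{s^*}$ has the required properties.

*Step 3: the kinks are almost never crossed.* Under $x'$ the expected value of $o$ at the posterior is $o(\pi)$. Under $x$ it is $o(\pi)-\bar\kappa\Lambda$. Since $V-o$ is concave and $x'$ is a garbling of $x$, the expected value of $V$ is larger under $x'$ by at least $\bar\kappa\Lambda$. Applying (3) to $x'$ and using (18) gives
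$$\sigma_t\ge(\delta\bar\kappa-\kappa/p)\,\Lambda.$$
At degenerate beliefs this is trivial, because $\Lambda=0$.

As $\bar\kappa>\alpha>\kappa/p$, the coefficient is bounded away from zero for $\delta$ near $1$. By (5), $N_t-N_{t+1}=\bar\kappa\,\mathbb E\Lambda\le Ce_t$. Summing over $t\ge\lceil H\rceil$ and using (17) gives $\inf_tN_t\ge N_1-C/\sqrt H$. Enlarging $C$ covers the other values of $\delta$.

Finally, (7) and Step 1 give $G_t\ge\lambda(p)N_t/N_1-d_t$. Here $\lambda(p)\ge\alpha\kappa$ and $d_t\to0$, which proves the bound on $G_t$. The welfare comparison follows from (8). ∎
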